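\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}

\newcommand{\HA}{\mathcal{H}_{\mathrm{A}}}
\newcommand{\HB}{\mathcal{H}_{\mathrm{B}}}
\newcommand{\HAB}{\mathcal{H}_{\mathrm{AB}}}
\newcommand{\dA}{d_{\mathrm{A}}}
\newcommand{\dB}{d_{\mathrm{B}}}
\newcommand{\UB}{U_{\mathrm{B}}}
\newcommand{\IB}{I_{\mathrm{B}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Pyes}{\mathcal{P}^{\mathrm{yes}}}
\newcommand{\Pno}{\mathcal{P}^{\mathrm{no}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
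\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}

\title{Local Test for Unitarily Invariant Properties\\ by Orthogonality of Eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the local test theorem of Chen, Wang, and Zhang: if a property of bipartite pure states is invariant under unitaries on Bob's part, then Alice alone can test it with the optimal number of samples, for every completeness and soundness. The proof rests on one observation. Once a tester is averaged over Bob's unitaries and compressed to the span of the possible inputs, its eigenspaces are already orthogonal \emph{on Alice's part}, so she can measure the eigenvalue herself. The argument
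\begin{itemize}
\item uses only a Haar average and basic linear algebra, with no Schur--Weyl duality, structure theory of algebras, operator square roots, or purification channel;
\item treats all dimensions of the two parts at once.
\end{itemize}
We also deduce the average-case version of the theorem, its robust one-way LOCC version, and the existence of the random purification channel.
\end{abstract}

\section{Introduction}

Suppose that Alice and Bob share $N$ samples of an unknown pure state and want to test a property that no unitary on Bob's part can change. Such a property depends only on Alice's reduced state. It is not obvious that Bob's systems are then useless, since a joint measurement might reach the answer with fewer samples. The central result of Chen, Wang, and Zhang~\cite{CWZ24} says that they do not save even one sample. This result yields lower bounds for testing Schmidt rank, matrix product states, and maximal entanglement. In this paper, we show that it has an elementary explanation:
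\begin{itemize}
\item After symmetrization, the eigenvalue of any tester can be measured by Alice alone.
\end{itemize}

\subsection{Motivations}

The proof in~\cite{CWZ24} decomposes both parties' systems by Schur--Weyl duality and builds the local tester block by block. The later proofs that we know of~\cite{TWZ25,GML25,WW25,LT26} go through the \emph{random purification channel}: Alice manufactures a substitute for Bob's systems and then runs the global tester. The simplest of these, due to Girardi, Mele, and Lami~\cite{GML25}, avoids representation theory. It still has to construct and verify a channel, and it needs additional work when Bob's dimension is smaller than Alice's. Yet the theorem concerns a single Hermitian operator, the tester.

\begin{question}\label{q:main}
Can the local tester be read off directly from the global one, by an elementary argument that does not depend on the dimensions?
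\end{question}

\subsection{Our Results}

We answer Question~\ref{q:main} positively. Let $\HAB=\HA\otimes\HB$, where the dimensions $\dA$ and $\dB$ are finite and otherwise arbitrary. We recall two notions from~\cite{CWZ24}; testers are defined in Section~\ref{sec:testing}.

\begin{definition}[Local testers]
A tester on $\HAB^{\otimes N}$ is \emph{local} on $\HA$ if it has the form $M\otimes\IB$, where $M$ acts on $\HA^{\otimes N}$ and $\IB$ is the identity on $\HB^{\otimes N}$.
\end{definition}

\begin{definition}[Unitarily invariant properties]
A property $\cP=(\Pyes,\Pno)$ is \emph{unitarily invariant} on $\HB$ if each of $\Pyes$ and $\Pno$ is closed under applying unitaries to $\HB$.
\end{definition}

Our contribution is a new proof of the following theorem, which is \cite[Theorem~1.1]{CWZ24}.

\begin{theorem}[Optimal local tester, Theorem~\ref{thm:main} restated]\label{thm:intro}
Let $\cP$ be a property of pure states in $\HAB$ that is unitarily invariant on $\HB$. For every completeness and soundness, the minimum sample complexity over all testers for $\cP$ is attained by a tester that is local on $\HA$.
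\end{theorem}

Three other known results follow with little extra work: the average-case version (Corollary~\ref{cor:average}), the existence of the random purification channel for every purifying dimension (Corollary~\ref{cor:channel}), and the robust version for mixed inputs (Theorem~\ref{thm:locc}).

\subsection{Techniques}

\paragraph{Local tester for pure states}
Write a bipartite vector as a matrix whose columns lie in Alice's space. Two vectors $X,Y$ are orthogonal when $\tr(X^\dag Y)=0$. Alice can tell them apart on her own when the stronger condition $X^\dag Y=0$ holds. Our task is thus to remove a trace.

Let $X,Y$ be eigenvectors of the symmetrized tester with distinct eigenvalues. Bob's unitaries preserve the eigenspaces, so $\tr(Y^\dag XZ)=0$ for $Z=U^{\otimes N}$ with $U$ unitary. This is a polynomial identity in $U$, and it extends to every linear combination $Z$ of $N$-th tensor powers. One such combination is $Z=X^\dag Y$ itself, and this choice gives $\|X^\dag Y\|_{\mathrm F}^2=0$.

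\paragraph{One-way LOCC tester for mixed states}
A state that is nearly pure is handled by the local tester. Any other state is caught by comparing the outcomes of Alice's and Bob's swap tests.

\subsection{Related Work}

\subsubsection{Comparison with \cite{GML25}}

For $\dA=\dB$, the proof in~\cite{GML25} introduces an auxiliary operator $R$, the Haar average of $N$ copies of an unnormalized maximally entangled state. It shows that $R$ commutes with Alice's $U^{\otimes N}$, and hence with $\rho^{\otimes N}$. It then exchanges square roots to get
\[
\sqrt{R}\,(\rho^{\otimes N}\otimes\IB)\sqrt{R}=(\sqrt{\rho}^{\,\otimes N}\otimes\IB)\,R\,(\sqrt{\rho}^{\,\otimes N}\otimes\IB),
\]
checks that the left side defines a channel, and recognizes the right side as a random purification of $\rho$. Theorem~\ref{thm:intro} follows from the unitary equivalence of purifications, by composing the channel with the tester.

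Our proof shares two ingredients with theirs: Haar averaging, and the passage from unitary tensor powers to arbitrary ones. The second is itself a consequence of the theorem (Remark~\ref{rem:necessary}). The differences are as follows.
\begin{itemize}
\item Fewer steps: The operator $R$, the square roots, the channel, and the equivalence of purifications are not needed. We diagonalize the tester and substitute $Z=X^\dag Y$.
\item No case distinction: For $\dB<\dA$, the analogue of $R$ is no longer correctly normalized. This is repaired by further lemmas in \cite[Appendix~B]{GML25}, and by a dimension reduction theorem in the work of Lowe and Tan \cite[Theorem~3.1]{LT26}. Our proof uses no maximally entangled state and never compares $\dA$ with $\dB$.
\item A direct description of the tester: It is one projective measurement on Alice's samples, followed by a biased coin flip.
\end{itemize}
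On the other hand, \cite{GML25} gives a closed formula for the channel, which we do not.

\subsubsection{Other proofs and earlier ideas}

Soleimanifar and Wright~\cite{SW22} treated invariance on both parts. Tang, Wright, and Zhandry~\cite{TWZ25} constructed the random purification channel, with an efficient implementation by the Schur transform. Walter and Witteveen~\cite{WW25} derived it for general symmetries from the structure theorem for finite-dimensional $*$-algebras.

Several ideas below are not ours. Averaging the tester is the first step in~\cite{CWZ24}, where compression to the symmetric subspace also appears, in the robust version. Extending an identity from unitaries to all matrices is Weyl's unitarian trick; versions of it are \cite[Lemma~18]{GML25} and \cite[footnote~3]{WW25}. The fact that an invariant operator on the symmetric subspace acts as an operator of Alice is a form of $(\mathrm{GL}_n,\mathrm{GL}_m)$-duality~\cite{How87}. Treating $X^\dag Y$ as a matrix-valued inner product is standard for Hilbert $C^*$-modules~\cite{Lan95}. Our proof invokes none of these results. What we have not found elsewhere is the derivation of the local test theorem from the orthogonality of eigenvectors. For the robust version, local swap tests are a standard tool (see, e.g.,~\cite{HM10}), and purity testing by LOCC was studied by Matsumoto~\cite{Mat10} and used in~\cite{CWZ24}.

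\subsection{Discussion}

Like Theorem~\ref{thm:intro} itself, our argument concerns sample complexity and makes no claim about gate complexity. We leave two questions.
\begin{enumerate}
\item Does the same argument shorten the proof of the local test theorem for quantum channels~\cite{CYZ25}?
\item Can it help to remove the constant factor in Theorem~\ref{thm:locc}, as asked in~\cite{CWZ24}?
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:pre} fixes notation. Sections~\ref{sec:construction} and~\ref{sec:lemma} contain the entire proof of Theorem~\ref{thm:intro}. Sections~\ref{sec:consequences} and~\ref{sec:locc} give the consequences.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We identify $\HAB^{\otimes N}$ with $\HA^{\otimes N}\otimes\HB^{\otimes N}$. For a possibly rectangular matrix $X$, let $\kett{X}=\sum_{i,j}X_{ij}\ket{i}_{\mathrm A}\ket{j}_{\mathrm B}$. Every bipartite vector has this form, and
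\begin{equation}\label{eq:vec}
\langle\!\langle Y\kett{X}=\tr(Y^\dag X),\qquad
(M\otimes Z^{\mathsf T})\kett{X}=\kett{MXZ},\qquad
\kett{X}^{\otimes N}=\kett{X^{\otimes N}}.
\end{equation}
We write $\|X\|_{\mathrm F}^2=\tr(X^\dag X)$, and $\sqsubseteq$ for the positive semidefinite order. For a unitary $U$ on $\HB$, let $\UB=I\otimes U$. The symbol $\E_U$ denotes the Haar average. Let
\[
\cS=\operatorname{span}\bigl\{\ket{\psi}^{\otimes N}:\ket{\psi}\in\HAB\bigr\},
\]
and let $\Pi$ be the orthogonal projector onto $\cS$. (This is the symmetric subspace, but only its definition as a span is used.) Each unitary $\UB^{\otimes N}$ maps $\cS$ onto itself, and therefore commutes with $\Pi$.

\subsection{Quantum State Testing}\label{sec:testing}

A \emph{property} is a pair $\cP=(\Pyes,\Pno)$ of disjoint sets of states.

\begin{definition}[Testers and sample complexity]
A \emph{tester} with sample complexity $N$ is an operator $0\sqsubseteq\cT\sqsubseteq I$ on $\HAB^{\otimes N}$. It accepts $\rho$ with probability $\tr[\cT\rho^{\otimes N}]$. For $0\le s<c\le1$, it is a \emph{$(c,s)$-tester} for $\cP$ if this probability is at least $c$ on $\Pyes$ and at most $s$ on $\Pno$. The least $N$ for which such a tester exists is denoted by $\mathsf S_{c,s}(\cP)$.
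\end{definition}

A tester is \emph{one-way LOCC} if it can be carried out by Bob measuring his systems and sending the outcome to Alice, who then measures hers and decides.

\section{Optimal Local Tester for Pure States}

We prove Theorem~\ref{thm:intro} in the following form, applied with $N=\mathsf S_{c,s}(\cP)$.

\begin{theorem}[Optimal local tester]\label{thm:main}
Let $\cP$ be a property of pure states in $\HAB$ that is unitarily invariant on $\HB$, and let $0\le s<c\le1$. If $\cP$ has a $(c,s)$-tester $\cT$ with sample complexity $N$, then it has a $(c,s)$-tester $\hat{\cT}$ with sample complexity $N$ that is local on $\HA$.
\end{theorem}

\subsection{Construction (Proof of Theorem~\ref{thm:main})}\label{sec:construction}

\begin{proof}
The construction has two steps.
\begin{enumerate}
\item Symmetrize the tester:
\begin{equation}\label{eq:tilde}
\widetilde{\cT}\coloneqq\Pi\;\E_U\bigl[\UB^{\dag\otimes N}\,\cT\,\UB^{\otimes N}\bigr]\;\Pi .
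\end{equation}
Then $0\sqsubseteq\widetilde{\cT}\sqsubseteq I$, and $\widetilde{\cT}$ maps $\cS$ into itself and commutes with every $\UB^{\otimes N}$.
\item Split $\cS=\bigoplus_t\cS_t$ into the eigenspaces of $\widetilde{\cT}$, with eigenvalues $t\in[0,1]$. Let $P_t$ be the orthogonal projector on $\HA^{\otimes N}$ onto the span of the columns of all $X$ with $\kett{X}\in\cS_t$. Set
\begin{equation}\label{eq:hat}
\hat{\cT}\coloneqq\Bigl(\sum_t t\,P_t\Bigr)\otimes\IB .
\end{equation}
\end{enumerate}

\textbf{Validity of $\hat{\cT}$.}
Let $\kett{X}\in\cS_t$ and $\kett{Y}\in\cS_{t'}$ with $t\ne t'$. For every unitary $U$, the vector $\UB^{\otimes N}\kett{X}$ stays in $\cS_t$, so it is orthogonal to $\kett{Y}$. Lemma~\ref{lem:orth} below gives $X^\dag Y=0$: every column of $X$ is orthogonal to every column of $Y$. Hence the projectors $P_t$ are mutually orthogonal, and $0\sqsubseteq\hat{\cT}\sqsubseteq I$.

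\textbf{Acceptance probability of $\hat{\cT}$.}
For $\kett{X}\in\cS_t$, we have $P_tX=X$ and $P_{t'}X=0$ for $t'\neq t$. So $\hat{\cT}\kett{X}=t\kett{X}$, which means that
\begin{equation}\label{eq:agree}
\hat{\cT}=\widetilde{\cT}\quad\text{on }\cS.
\end{equation}
In particular, every pure state $\ket{\psi}\in\HAB$ satisfies
\begin{equation}\label{eq:prob}
\tr\bigl[\hat{\cT}\,\proj{\psi}^{\otimes N}\bigr]
=\E_U\tr\bigl[\cT\,(\UB\proj{\psi}\UB^\dag)^{\otimes N}\bigr].
\end{equation}
Since $\cP$ is unitarily invariant on $\HB$, the right side is at least $c$ for $\ket{\psi}\in\Pyes$ and at most $s$ for $\ket{\psi}\in\Pno$.
\end{proof}

\subsection{Technical Lemma}\label{sec:lemma}

\begin{lemma}[Orthogonality on Alice's part]\label{lem:orth}
If $\kett{X},\kett{Y}\in\cS$ and $\bbra{Y}\UB^{\otimes N}\kett{X}=0$ for every unitary $U$ on $\HB$, then $X^\dag Y=0$.
\end{lemma}

\begin{proof}
For a $\dB\times\dB$ matrix $C$, let $f(C)=\tr(Y^\dag X\,C^{\otimes N})$. By the hypothesis and~\eqref{eq:vec}, $f$ vanishes on unitaries. Given any $C$, take a singular value decomposition $C=V\diag(\sigma)W$. The polynomial $z\mapsto f(V\diag(z)W)$ vanishes whenever all $z_j$ lie on the unit circle. As the circle is an infinite set, this polynomial is zero, and so $f(C)=0$.

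Since $X$ and $Y$ are linear combinations of $N$-th tensor powers, so is $X^\dag Y$, say $X^\dag Y=\sum_k a_kC_k^{\otimes N}$. Therefore
\[
\|X^\dag Y\|_{\mathrm F}^2=\tr(Y^\dag X\cdot X^\dag Y)=\sum_k a_kf(C_k)=0.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Nothing in the rest of the paper is needed for it.

\begin{remark}
Purity of the input is what allows us to work inside $\cS$, and the lemma fails outside $\cS$. For $N=2$, the vectors $\ket{00}_{\mathrm A}\ket{00}_{\mathrm B}$ and $\ket{00}_{\mathrm A}(\ket{01}-\ket{10})_{\mathrm B}$ are a counterexample.
\end{remark}

\begin{remark}\label{rem:necessary}
The first paragraph of the proof of Lemma~\ref{lem:orth} amounts to the fact that every $C^{\otimes N}$ lies in the span of the unitary powers $U^{\otimes N}$. This fact is a special case of Theorem~\ref{thm:main}. Take $\dA=\dB$, and let $\cT$ project onto the span of the vectors $\kett{U}^{\otimes N}$. If some $\ket{\psi}^{\otimes N}$ were outside this span, then $\cT$ would be a $(1,s)$-tester, with $s<1$, separating the maximally entangled states from the states $\UB\ket{\psi}$. But the only local tester that accepts a maximally entangled state with certainty is $I$.
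\end{remark}

\subsection{Average Case and Random Purification}\label{sec:consequences}

Equations~\eqref{eq:agree} and~\eqref{eq:prob} were proved for an arbitrary tester $\cT$, without reference to $\cP$. They give two known strengthenings of the theorem.

\begin{corollary}[Average case, {\cite[Theorem~3.7]{CWZ24}}]\label{cor:average}
Let $D$ be a distribution on pure states in $\HAB$ that is invariant under every $\UB$. On a state drawn from $D$, a tester $\cT$ and the local tester $\hat{\cT}$ have the same expected acceptance probability.
\end{corollary}

\begin{proof}
Average~\eqref{eq:prob} over $\ket{\psi}\sim D$, and note that $\UB\ket{\psi}\sim D$ for each $U$.
\end{proof}

\begin{corollary}[Random purification, \cite{TWZ25}]\label{cor:channel}
For every $N$, there is a quantum channel $\Lambda$ from $\HA^{\otimes N}$ to $\HAB^{\otimes N}$ such that every pure state $\ket{\psi}\in\HAB$, with reduced state $\rho$ on $\HA$, satisfies
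\[
\Lambda(\rho^{\otimes N})=\E_U\bigl[(\UB\proj{\psi}\UB^\dag)^{\otimes N}\bigr].
\]
\end{corollary}

\begin{proof}
Let $\cK\subseteq\HA^{\otimes N}$ be the span of the columns of all $X$ with $\kett{X}\in\cS$. Each $\rho^{\otimes N}$ in the statement is supported on $\cK$. Define $\widetilde{\cT}$ by~\eqref{eq:tilde} for an arbitrary operator $\cT$. Since testers span all operators, \eqref{eq:agree} gives an operator $\Phi(\cT)$ on $\cK$ with $\Phi(\cT)\otimes\IB=\widetilde{\cT}$ on $\cS$. It is unique, because this condition prescribes its value on every column. Thus $\Phi$ is linear and $\Phi(I)=I$.

The operators $\widetilde{\cT}$ form a $*$-algebra: they are exactly the operators supported on $\cS$ that commute with every $\UB^{\otimes N}$. The map $\widetilde{\cT}\mapsto\Phi(\cT)$ preserves products by uniqueness, and preserves adjoints because $\Phi$ sends testers to Hermitian operators. Being a $*$-homomorphism, it is completely positive. So is $\cT\mapsto\widetilde{\cT}$, and hence the adjoint $\Phi^*$ is a channel. For every tester $\cT$, the quantity $\tr[\cT\,\Phi^*(\rho^{\otimes N})]=\tr[\Phi(\cT)\rho^{\otimes N}]$ is the left side of~\eqref{eq:prob}, so $\Phi^*(\rho^{\otimes N})$ is the required state. Let $\Lambda$ measure whether its input lies in $\cK$, apply $\Phi^*$ if it does, and output a fixed state otherwise.
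\end{proof}

\section{Optimal One-Way LOCC Tester for Mixed States}\label{sec:locc}

The robust version also follows from~\eqref{eq:prob}.

\begin{theorem}[Robust version, {\cite[Theorem~6.1]{CWZ24}}]\label{thm:locc}
Let $\cP$ be a property of mixed states on $\HAB$ that is unitarily invariant on $\HB$, and suppose that every state in $\Pyes$ is pure. For $0<s<c\le1$, there is a one-way LOCC $(c,s)$-tester for $\cP$ with sample complexity $k\cdot\mathsf S_{c,s}(\cP)$, where $k$ depends only on $c$ and $s$.
\end{theorem}

\begin{proof}
Let $\cT$ be a $(c,s)$-tester with sample complexity $N=\mathsf S_{c,s}(\cP)$; we may assume $N\geq 1$. By unitary invariance, $\overline{\cT}=\E_U[\UB^{\dag\otimes N}\cT\UB^{\otimes N}]$ is also a $(c,s)$-tester. By~\eqref{eq:prob}, it accepts each pure state with the same probability as $\hat{\cT}$. Put $\delta=(c-s)/2$ and $m=N\lceil(2/\delta)\ln(1/\delta)\rceil$.

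\textbf{Construction.}
Alice runs $\hat{\cT}$ on $N$ samples. On each of $m$ further pairs of samples, Bob measures the swap operator $F_{\mathrm B}$ of his two systems and sends the outcome $\pm1$, and Alice measures her swap operator $F_{\mathrm A}$. She accepts if $\hat{\cT}$ accepts and the outcomes agree on all $m$ pairs. On input $\rho$, one pair agrees with probability
\[
\tfrac12\bigl(1+\tr[(F_{\mathrm A}\otimes F_{\mathrm B})\rho^{\otimes2}]\bigr)=\tfrac12\bigl(1+\tr[\rho^2]\bigr).
\]

\textbf{Completeness.}
A state in $\Pyes$ is pure, so all pairs agree, and Alice accepts with probability at least $c$.

\textbf{Soundness.}
Let $\rho\in\Pno$ have largest eigenvalue $1-\eta$, with eigenvector $\ket{\psi}$. Then $\rho^{\otimes N}=(1-\eta)^N\proj{\psi}^{\otimes N}+\Delta$, where $\Delta\sqsupseteq0$ and $\tr\Delta\le N\eta$. If $\eta\le\delta/N$, this gives
\[
\tr[\hat{\cT}\rho^{\otimes N}]\le\tr[\overline{\cT}\rho^{\otimes N}]+N\eta\le s+\delta .
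\]
If $\eta>\delta/N$, we use $\tr[\rho^2]\le1-\eta$: all pairs agree with probability at most $(1-\eta/2)^m\le e^{-m\delta/(2N)}\le\delta$. In both cases, Alice accepts with probability at most $s+\delta=c-\delta$.

\textbf{Amplification.}
Run the protocol $r$ times independently. If $c=1$, accept when all runs accept, and choose $r$ with $(1-\delta)^r\le s$. If $c<1$, accept when at least a $c-\delta/2$ fraction of the runs accept. Hoeffding's inequality~\cite{Hoe63} states that the mean of $r$ independent bits deviates from its expectation by at least $\varepsilon$ in a given direction with probability at most $e^{-2r\varepsilon^2}$. It therefore suffices to choose $r$ with $e^{-r\delta^2/2}\le\min\{s,1-c\}$. The total number of samples is $r(N+2m)=kN$, where $k$ depends only on $c$ and $s$.
\end{proof}

\begin{thebibliography}{CWZ24}

\bibitem[CWZ24]{CWZ24}
Kean Chen, Qisheng Wang, and Zhicheng Zhang.
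Local test for unitarily invariant properties of bipartite quantum states.
arXiv:2404.04599, 2024.

\bibitem[CYZ25]{CYZ25}
Kean Chen, Nengkun Yu, and Zhicheng Zhang.
Quantum channel tomography and estimation by local test.
arXiv:2512.13614, 2025.

\bibitem[GML25]{GML25}
Filippo Girardi, Francesco Anna Mele, and Ludovico Lami.
Random purification channel made simple.
arXiv:2511.23451, 2025. Numbering refers to the revised version containing Appendix~B.

\bibitem[HM10]{HM10}
Aram W. Harrow and Ashley Montanaro.
An efficient test for product states with applications to quantum Merlin--Arthur games.
In \emph{Proceedings of the 51st IEEE Annual Symposium on Foundations of Computer Science}, pages 633--642, 2010.

\bibitem[Hoe63]{Hoe63}
Wassily Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

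\bibitem[How87]{How87}
Roger Howe.
$(\mathit{GL}_n,\mathit{GL}_m)$-duality and symmetric plethysm.
\emph{Proceedings of the Indian Academy of Sciences, Mathematical Sciences}, 97:85--109, 1987.

\bibitem[Lan95]{Lan95}
E. Christopher Lance.
\emph{Hilbert $C^*$-Modules: A Toolkit for Operator Algebraists}.
Cambridge University Press, 1995.

\bibitem[LT26]{LT26}
Angus Lowe and Xinyu Tan.
Random dimension reduction and learning symmetric properties of quantum states.
arXiv:2606.23592, 2026.

\bibitem[Mat10]{Mat10}
Keiji Matsumoto.
Test of purity by LOCC.
arXiv:1009.3121, 2010.

\bibitem[SW22]{SW22}
Mehdi Soleimanifar and John Wright.
Testing matrix product states.
In \emph{Proceedings of the 2022 Annual ACM-SIAM Symposium on Discrete Algorithms}, pages 1679--1701, 2022.

\bibitem[TWZ25]{TWZ25}
Ewin Tang, John Wright, and Mark Zhandry.
Conjugate queries can help.
arXiv:2510.07622, 2025.

\bibitem[WW25]{WW25}
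Michael Walter and Freek Witteveen.
A random purification channel for arbitrary symmetries with applications to fermions and bosons.
arXiv:2512.15690, 2025.

\end{thebibliography}

\end{document}
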